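# Sharp bounds on choice reversals with costly information processing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two Bayesian decision-makers who differ only in their priors guess whether the state is $A$ or $B$ after processing costly evidence. If the evidence comes in a fixed order, as in Vaccari (2024), the optimist guesses $A$ whenever the pessimist does. This paper shows how far that ordering can fail when they choose what to read. The pessimist can be more likely than the optimist to guess $A$ in both states. For any finite evidence, and under any prior lying between theirs, the excess probability is at most $1-1/\ln 4\approx 0.279$. Conditional on a single state, it is at most $\ln 2$. Both constants are approached with priors near one half and two conditionally independent sources that can be read in any interleaving. For fixed priors $1-p$ and $p$, the largest reversal common to both states is found in closed form, and is approached with two mutually exclusive sources.

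## 1 Introduction

A juror who initially believes in guilt is expected to convict more often than one who doubts it. If the doubter convicts more often, of the guilty and of the innocent alike, an observer will suspect that one of them misreads the evidence. This paper asks how large such a reversal can be when both are Bayesian, have the same payoffs, and pay the same costs for the same evidence.

The question comes from Vaccari (2024). There, decision-makers see the first component of a signal for free and decide whether to pay for the second. Their beliefs may polarize, but Lemma 4 of that paper states that they cannot do so by swapping order. That statement needs a correction, given in Section 3.1. Its counterpart for guesses is true, however, and holds for any number of components read in a fixed order. The aim here is to find what remains of it when the order is not fixed.

The first part of the paper studies incentives. A higher prior on $A$ makes a decision-maker choose a strategy that performs better in state $A$. Performance includes processing costs, so she may accept more mistakes in that state in exchange for less reading. The room for this exchange is limited. In Vaccari's model, the willingness to pay is at most one half of the stake. With arbitrary finite evidence, expected spending conditional on a state is at most $\ln 2$ times the stake, and this constant is best possible.

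The second part contains the main results. Suppose that the two prior odds differ by a factor $k^2$. Then the pessimist's probability of guessing $A$ cannot exceed the optimist's in both states by more than

$$\kappa(k):=\frac{\ln(1+1/k)-\frac{1}{1+k}}{k\ln(1+1/k^2)}. \tag{1}$$

The bound allows any finite signal, any correlation among its components, and any rule of access. It is exact for every pair of priors symmetric about one half, using sources of which only one can be consulted. Over all priors, the exact constant is $\kappa(1)=1-1/\ln 4$. It is approached with two conditionally independent sources, free switching between them, and one common processing cost. In that construction the decision-makers disagree with probability close to $0.279$, and whenever they do, each has crossed to the side where the other started.

This work is related to the literature on the choice of information sources. Calvert (1985) and Suen (2004) show that priors govern the choice of biased advice. Che and Mierendorff (2019) solve a dynamic problem with two Poisson sources, in which both the source consulted and the accuracy of the decision vary with the prior. These papers study particular information technologies, whereas the bounds below range over all finite ones. Burdzy and Pitman (2019) and Burdzy and Pal (2019) bound the probability that two experts hold radically different opinions. Their experts share a prior and do not choose their information. I am not aware of an earlier sharp bound on the failure of monotonicity of choices in the prior.

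Three ingredients come from elsewhere. The ordering under a fixed sequence is a version of the convexity argument of Arrow, Blackwell, and Girshick (1949). The constructions release information just fast enough to keep a reader from quitting, a device used by Ely and Szydlowski (2020) and Koh and Sanguanmoo (2022). The closest use is by Saeedi, Shen, and Shourideh (2024), whose sender prolongs the engagement of an agent with a different prior by gradually revealing one state. Finally, the upper bound draws a stopping threshold from an equalizing distribution, as in the randomized rent-or-buy rule of Karlin, Manasse, McGeoch, and Owicki (1994).

### 1.1 An introductory example

Two decision-makers assign probabilities $7/8$ and $9/10$ to state $A$. A wrong guess costs $1$. Each may consult one of two signals, both of the form studied by Vaccari. The first component is free and matches the state with probability $\theta_1$. The second costs $c$ and, conditionally independently, matches it with probability $\theta_2$. Signal I has $(\theta_1,\theta_2,c)=(0.8,\,1,\,0.24)$, and signal II has $(0.9,\,0.9,\,0.3)$.

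With either signal, both decision-makers stop if the first component favors $A$. Otherwise they pay for the second and follow it. The outcomes are as follows.

| | Error in $A$ | Error in $B$ | Cost in $A$ | Cost in $B$ | Loss at $7/8$ | Loss at $9/10$ |
|---|---|---|---|---|---|---|
| Signal I | 0 | 0.20 | 0.048 | 0.192 | **0.0910** | 0.0824 |
| Signal II | 0.01 | 0.19 | 0.030 | 0.270 | 0.0925 | **0.0820** |

The pessimist picks signal I, and guesses $A$ with probability $1$ in state $A$ and $0.20$ in state $B$. The optimist picks signal II, because it saves her reading in the state she expects. She guesses $A$ with probabilities $0.99$ and $0.19$. Whatever the truth, the decision-maker who believes less in $A$ bets on it more often. The reversal here is one percentage point. The rest of the paper determines how large it can be.

## 2 The model

### 2.1 Set-up

The state is $\omega\in\{A,B\}$. A decision-maker (DM) makes a guess $s\in\{A,B\}$ and loses $1$ if it is wrong. There is a signal $\sigma=(\sigma_1,\dots,\sigma_n)$ with finitely many realizations and an arbitrary distribution $P_\omega$ in state $\omega$. Reading component $l$ costs $c_l\ge0$.

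A *history* $h$ lists the components read so far and their realizations. I write $P_\omega(h)$ for the probability of those realizations in state $\omega$. An *access rule* specifies which unread components may be read after each history. Stopping is always allowed. The signal, the costs, and the access rule form an *environment*.

A strategy $f$ says, after each history, what to read next or what to guess. Strategies that differ only at histories they reach in neither state are identified. Let $e_\omega(f)$ be the probability of a wrong guess in state $\omega$, let $C_\omega(f)$ be the expected processing cost in that state, and put

$$L_\omega(f):=e_\omega(f)+C_\omega(f).$$

A DM with prior $p\in(0,1)$ on $A$ has odds $r=p/(1-p)$ and solves

$$\Lambda(r):=\min_f\,\{rL_A(f)+L_B(f)\}.$$

An optimal strategy remains optimal after each history that it reaches with positive probability.

A *pessimist* $i$ and an *optimist* $j$, with priors $p^i<p^j$, face the same environment and the same realization of $\sigma$. Their odds, optimal strategies, and losses carry the superscripts $i$ and $j$. Their guesses are $s_i$ and $s_j$.

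**Definition 1.** Guesses *swap* when $s_i=A$ and $s_j=B$. The *reversal* in state $\omega$ is

$$R_\omega:=P_\omega(s_i=A)-P_\omega(s_j=A).$$

For an observer with prior $\mu$, the reversal is $R(\mu):=\mu R_A+(1-\mu)R_B$.

Thus $R_\omega$ is the probability of a swap, net of the probability of a disagreement in the usual direction. In terms of errors, $R_A=e^j_A-e^i_A$ and $R_B=e^i_B-e^j_B$.

### 2.2 Discussion of the model

Vaccari's model is the case of two symmetric binary components read in order, with $c_1=0$ and the stake normalized to one. The upper bounds below hold in every environment and for every choice among optimal strategies. They therefore also cover DMs who randomize when indifferent.

The constructions use much less freedom. Their components are independent conditional on the state and are grouped into two *sources*, each of which must be read in order. Under *free switching*, a DM may at any time read the next component of either source. Under *exclusive access*, starting one source rules out the other. Optimal strategies are unique in all the constructions, so nothing rests on tie-breaking.

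## 3 Incentives for information processing

This section identifies what a reversal requires and bounds it state by state. All proofs are in the appendix.

### 3.1 When the order of priors is preserved

The starting point is a standard revealed-preference observation.

**Lemma 1.** *In every environment, $L_A^j\le L_A^i$ and $L_B^i\le L_B^j$. Moreover, $\Lambda(r)\ge rL_A^j+L_B^i$ for all $r\in[r^i,r^j]$.*

Priors thus order total losses. The next result shows when they also order guesses.

**Proposition 1.**

*(i) If at most one component is available after each history, guesses swap with probability zero in both states.*

*(ii) In every environment, $R_A\le C_A^i-C_A^j$ and $R_B\le C_B^j-C_B^i$. In particular, $R_A+R_B\le0$ if each DM's expected cost is the same in the two states.*

A reversal in both states therefore needs a choice of what to read and spending that depends on the state. It also needs a form of disconfirmation: the pessimist must outspend the optimist when the truth is $A$, and the optimist must outspend the pessimist when it is $B$.

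Part (i) does not extend from guesses to beliefs. Take Vaccari's parameters $\theta_1=3/5$, $\theta_2=4/5$, $c=1/10$, with priors $p^i=1/5$ and $p^j=1/4$. A first component favoring $A$ moves the beliefs to $3/11$ and $1/3$. The second component is then worth $4/55<c$ to $i$ and $2/15>c$ to $j$, so only $j$ reads it. If it favors $B$, her belief falls to $1/9$. The beliefs have moved in opposite directions, changed order, and grown further apart, contrary to Lemma 4 of Vaccari (2024). Both DMs nevertheless guess $B$.

### 3.2 Willingness to pay conditional on the state

Under her own prior, a DM never expects to spend more than $1/2$. Conditional on a state she may spend more, because her belief can drift toward the truth too slowly for her to stop.

**Proposition 2.** *In every environment, every optimal strategy satisfies $C_\omega\le\ln2$ in both states. Consequently, $R_\omega\le\ln 2$.*

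*Both bounds are sharp. For every $x\in(0,\ln 2)$, there is an environment with two conditionally independent sources and free switching in which $C_A^i\ge R_A=x$ for all priors $p^i<1/2<p^j$ close enough to $1/2$.*

The extremal source is a long sequence of small tests, each of which may prove $B$. Every test is priced at almost exactly its value to a DM who started from even odds. Reading until the state is known costs about $\ln 2$ in state $A$ and $1-\ln2$ in state $B$.

## 4 Analysis of reversals

A large reversal in one state may be offset in the other. This section considers the two states together.

### 4.1 An upper bound

**Proposition 3.** *Let $k\ge1$, and let an observer's prior $\mu$ have odds $m$ with $r^i\le m/k$ and $km\le r^j$. Then, in every environment,*

$$R(\mu)\le\kappa(k).$$

*In particular, $R(\mu)\le 1-1/\ln4$ for every $\mu\in[p^i,p^j]$, and*

$$\min\{R_A,R_B\}\le\kappa\big(\sqrt{r^j/r^i}\,\big).$$

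The proof offers a more optimistic DM a deviation. She can imitate the pessimist, but quit and guess $A$ once the evidence for $A$ is strong enough. If the pessimist reads at length in state $A$, this deviation saves much of that cost. Since it cannot beat an optimal strategy, the optimist's loss in state $A$ must be small. Combining this with the mirror deviation leaves only the errors of the two DMs.

The restriction on the observer matters. By Proposition 2, an observer who is almost sure of $A$ can expect a reversal close to $\ln 2$.

### 4.2 Environments that approach the bound

The next result shows that any two distinct priors can be reversed in both states.

**Proposition 4.** *Fix $p^i<p^j$ and let $k=\max\{1/r^i,\,r^j\}$. For every $x<\kappa(k)$, there is an environment with two conditionally independent sources under exclusive access, each of which may break off at random, such that*

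- *each DM has a unique optimal strategy;*
- *in each state, guesses swap with probability at least $x$, and otherwise coincide.*

For priors near one half, neither exclusivity nor random breaks are needed.

**Proposition 5.** *For every $x\in(0,\,1-1/\ln4)$, there is an environment with two conditionally independent sources, free switching, and the same cost $c>0$ for every component, such that for all $p^i<1/2<p^j$ close enough to $1/2$:*

- *each DM has a unique optimal strategy;*
- *in each state, guesses swap with probability $x$, and otherwise coincide;*
- *whenever guesses swap, beliefs polarize in Vaccari's sense: they move in opposite directions and end further apart than the priors.*

The constant has a simple interpretation. The pessimist's source opens with a weak headline. With probability about $x$, the headline leads her to guess $A$ at once, which hurts her only in state $B$. Otherwise she almost always reads the long sequence of Section 3.2, which costs $2\ln2-1$ more in state $A$ than in state $B$. The optimist's source is the mirror image. Each DM prefers her own source as long as $x<(1-x)(2\ln2-1)$, which is the condition $x<1-1/\ln4$.

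**Corollary 1.**

*(i) If $p^i=1-p^j$, the supremum over environments of $\min\{R_A,R_B\}$, and also of $R(1/2)$, equals $\kappa(r^j)$.*

*(ii) The supremum over environments and priors of $\min\{R_A,R_B\}$, and also of $R(\mu)$ with $\mu\in[p^i,p^j]$, equals $1-1/\ln 4$.*

*(iii) Suppose that a DM knows the true base rate of $A$. Raising that rate, with the environment fixed, lowers her overall probability of guessing $A$ by at most $1-1/\ln4$. No smaller constant has this property.*

The table reports the values in part (i). The priors $0.3$ and $0.7$ are those of Vaccari's opening example.

| Priors | near $0.5$ | $0.4,\ 0.6$ | $0.3,\ 0.7$ | $0.2,\ 0.8$ | $0.1,\ 0.9$ |
|---|---|---|---|---|---|
| Largest reversal in both states | 0.279 | 0.201 | 0.144 | 0.095 | 0.049 |

## 5 Concluding remarks

The ordering of guesses in Vaccari's model survives any number of components, but fails once there is a choice between two sources. The failure has an exact limit. A pessimist who bets on $A$ more often than an optimist, in both states, need not be biased. If the excess is above $1-1/\ln4$ in both states, then no finite environment with common payoffs and additive processing costs explains it. This test requires no knowledge of the signals or the costs.

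Three questions remain open. For fixed priors that are not symmetric about one half, Propositions 3 and 4 give bounds that need not coincide. For fixed symmetric priors, the construction uses exclusive access, and the exact value under free switching may be smaller. Finally, the extremal sources have asymmetric components. The introductory example shows that symmetric binary components also produce reversals, but I have not determined how large these can be.

## A Appendix

### A.1 Proofs of Lemma 1 and Proposition 1

*Proof of Lemma 1.* Let $f$ and $f'$ be optimal at odds $r<r'$. Adding the two optimality inequalities gives $(r'-r)[L_A(f')-L_A(f)]\le0$. Optimality of $f$ then gives

$$L_B(f')-L_B(f)\ge r[L_A(f)-L_A(f')]\ge0.$$

This proves the first claim. For the second, take a strategy optimal at $r$, choosing $f^i$ or $f^j$ if $r$ is an endpoint. By the comparison just made, its losses are at least $L_A^j$ in state $A$ and at least $L_B^i$ in state $B$. ∎

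*Proof of Proposition 1.* Suppose that guesses swap at a realization with positive probability in some state. The DMs read the same components until one of them stops, at a history $h$. By symmetry, suppose that $i$ stops there, guessing $A$.

Let $U$ and $V$ be the losses of $j$ from $h$ onward in states $A$ and $B$, weighted by $P_A(h)$ and $P_B(h)$. Each DM could imitate the other, so

$$r^jU+V\le P_B(h)\le r^iU+V.$$

Hence $U=0$ and $V=P_B(h)$. Since $U=0$, from $h$ onward $j$ pays a cost or guesses $B$ only at histories that prove $B$. Paying at such a history is not optimal, so $V$ consists of errors alone. Then $V=P_B(h)$ means that she guesses $A$ almost surely in state $B$. She also does so in state $A$, because $U=0$. This contradiction proves (i).

For (ii), write $R_A=(L_A^j-L_A^i)+(C_A^i-C_A^j)$ and apply Lemma 1. The case of $R_B$ is symmetric. ∎

### A.2 Proof of the upper bounds in Proposition 2

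Let $f$ be optimal at odds $r$. At each reached history put $y(h)=P_B(h)/(rP_A(h))\in[0,\infty]$. If $f$ reads a component of cost $c(h)$ there, put

$$W(h)=c(h)\,[rP_A(h)+P_B(h)].$$

Let $T(t)$ be the sum of $W(h)$ over such histories with $y(h)\le t$. Guessing $B$ at once has loss $r$, so $T(t)\le r$.

Now consider the histories at which $y$ is at most $t$ for the first time. They are mutually exclusive, and every history counted in $T(t)$ equals or follows one of them. At each of them, the weighted continuation loss is at most that of guessing $A$, which is $P_B(h)\le t\,rP_A(h)$. Summing gives $T(t)\le tr$. Therefore

$$rC_A=\sum_h\frac{W(h)}{1+y(h)}=\int_0^\infty\frac{T(t)}{(1+t)^2}\,dt\le r\int_0^\infty\frac{\min\{t,1\}}{(1+t)^2}\,dt=r\ln2.$$

State $B$ is symmetric. Proposition 1(ii) then gives $R_\omega\le\ln2$. ∎

### A.3 Proof of Proposition 3

Define

$$a=k(1+k)\ln(1+1/k)-k,\qquad b=(1+k)k^2\ln(1+1/k^2),$$

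so that $\kappa(k)=a/b$.

**Lemma 2.** *If $r^i\le m/k$, then*

$$\Lambda(km)\le(1+k)L_B^i+am-b\,e_B^i+(k-a)\,m\,e_A^i. \tag{2}$$

*Proof.* For each history reached by $f^i$, write $u(h)=mP_A(h)$, $v(h)=P_B(h)$, and $y(h)=v(h)/u(h)\in[0,\infty]$. Draw a threshold $t\in[0,1]$ from the distribution function

$$F(y)=\frac{(1+k)y}{k+y}\quad(0\le y\le1),\qquad F(y)=1\quad(y\ge1).$$

Let $G(y)=\mathbb E(y-t)^+=\int_0^yF$. For $y\le1$, we have $G(y)=(1+k)[y-k\ln(1+y/k)]$. Hence

$$\mathbb E\,t=1-G(1)=a,\qquad kG(1/k)=1+k-b. \tag{3}$$

Let $f_t$ follow $f^i$, except that it stops and guesses $A$ at the first history with $y(h)\le t$, if there is one. This strategy is feasible, so $\Lambda(km)$ is at most the expectation over $t$ of $kmL_A(f_t)+L_B(f_t)$. I bound costs and errors separately.

*Costs.* Suppose that $f^i$ pays $c(h)$ at $h$. The strategy $f_t$ pays it only if $t<y(h)$, an event of probability $F(y(h))$. The expected contribution of $h$ is therefore at most

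$$c(h)\,[ku(h)+v(h)]\,F(y(h))\le(1+k)\,c(h)\,v(h).$$

This holds with equality when $y(h)\le1$, and follows from $u(h)\le v(h)$ otherwise. Summing over $h$, costs contribute at most $(1+k)C_B^i$.

*Errors.* Let $Z_A$ and $Z_B$ be the sets of terminal histories at which $f^i$ guesses $A$ and $B$. Fix $t$.

If $f_t$ stops at $h$ because $y(h)\le t$, its weighted error there is $v(h)\le t\,u(h)$. Charge this by assigning $t\,u(z)$ to each terminal history $z$ of $f^i$ that equals or follows $h$. At any other terminal history $z$, the weighted error is $y(z)u(z)$ if $z\in Z_A$, and $ku(z)$ if $z\in Z_B$. Since $t\le1\le k$, the total is at most

$$\sum_{z\in Z_A}u(z)\max\{t,y(z)\}+k\sum_{z\in Z_B}u(z).$$

For $z\in Z_A$, guessing $A$ is optimal at odds $r^i\le m/k$, so $y(z)\le1/k$. The function $G$ is convex with $G(0)=0$. By (3),

$$\mathbb E\max\{t,y(z)\}=a+G(y(z))\le a+(1+k-b)\,y(z).$$

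We also have

$$\sum_{Z_A}u=m(1-e_A^i),\qquad\sum_{Z_A}v=e_B^i,\qquad\sum_{Z_B}u=m\,e_A^i.$$

Errors thus contribute at most $am(1-e_A^i)+(1+k-b)e_B^i+km\,e_A^i$ in expectation. Adding the costs gives (2). ∎

*Proof of Proposition 3.* Interchange the states, and apply Lemma 2 to $j$ with $1/m$ in place of $m$. After multiplying by $m$, this gives

$$k\Lambda(m/k)\le(1+k)mL_A^j+a-bm\,e_A^j+(k-a)\,e_B^j. \tag{4}$$

Both $km$ and $m/k$ lie in $[r^i,r^j]$. By Lemma 1,

$$\Lambda(km)+k\Lambda(m/k)\ge(1+k)(mL_A^j+L_B^i).$$

When (2) and (4) are added, the loss terms therefore cancel. Dividing by $1+m$ leaves

$$bX\le a+(k-a)Y,$$

where $X=\mu e_A^j+(1-\mu)e_B^i$ and $Y=\mu e_A^i+(1-\mu)e_B^j$.

The inequality $\ln(1+1/k^2)\ge1/(1+k^2)$ gives $b\ge k\ge k-a$. Hence $R(\mu)=X-Y\le a/b=\kappa(k)$.

The two special cases follow by taking $k=1$, and by taking $m=\sqrt{r^ir^j}$ with $k=\sqrt{r^j/r^i}$. ∎

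### A.4 Proof of Proposition 4

Given $1=t_0>t_1>\dots>t_N=0$, a *ladder* is a sequence of $N$ conditionally independent components with values in $\{\alpha,\beta\}$. Component $l$ equals $\alpha$ with probability $1$ in state $A$, and with probability $t_l/t_{l-1}$ in state $B$. An initial run of $l$ realizations $\alpha$ thus has probabilities $1$ and $t_l$ in the two states. Any $\beta$ proves $B$, and a run of length $N$ proves $A$. The *mirror image* of a source or strategy interchanges $A$ with $B$ and $\alpha$ with $\beta$.

Note that $k>1$ and that $r^i,r^j\in[1/k,k]$.

*Step 1: the environment.* Source 1 is a ladder with costs

$$c_l=(1-\eta)\,\frac{t_{l-1}-t_l}{k+t_{l-1}},\qquad \eta\in(0,1).$$

Fix an index $d$ with $0<t_d<1/k$. Component $d$ also displays a coin, independent of everything else, which closes the source with probability $w$. Source 2 is a conditionally independent mirror image of source 1. Access is exclusive.

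Let $f^1$ read source 1 until the state is proved or the source closes, and guess $A$ unless $B$ is proved. Let $f^2$ be its mirror image. Then $e_A(f^1)=0$ and $e_B(f^1)=wt_d$.

Consider the history with $l$ realizations $\alpha$ and the source still open. Let $U_l$ and $V_l$ be the continuation losses of $f^1$ there in states $A$ and $B$, weighted by $1$ and $t_l$. Reading component $l$ adds $(1-\eta)(t_{l-1}-t_l)$ to $kU+V$, and a closure leaves the loss $t_d$. Backward induction from $U_N=V_N=0$ gives

$$kU_l+V_l<t_l\quad(l<N),\qquad kU_0+V_0=1-\eta(1-wt_d). \tag{5}$$

*Step 2: equal losses in the two states.* We have $U_0=\sum_lc_l-w\sum_{l>d}c_l$. Let the mesh of the ladder and $\eta$ tend to zero, with $t_d\uparrow1/k$. By (5), $U_0-V_0$ is an affine function of $w$ that converges to

$$(1+k)\big[\ln(1+1/k)-w\ln(1+1/k^2)\big]-1.$$

The root of this limit is $w=k\kappa(k)$. It lies in $(0,1)$, because

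$$0<\ln(1+1/k)-\frac1{1+k}<\frac1{k(1+k)}\le\frac1{1+k^2}\le\ln(1+1/k^2).$$

We can therefore fix the ladder, $\eta$, and $w\in(0,1)$ so that $U_0=V_0$ and $wt_d>x$.

*Step 3: only $f^1$ and $f^2$ are optimal.* Let $r\in[1/k,k]$. At the open history $l<N$, guessing $A$ has weighted loss $t_l$ and guessing $B$ has weighted loss $r$. Following $f^1$ has weighted loss $rU_l+V_l$, which is below $t_l$ by (5).

This loss is also below $r$. If $l\ge d$, then $t_l<1/k\le r$. If $l<d$, then $U_l\le U_0$ and $V_l\le V_0=U_0$, so (5) gives

$$rU_l+V_l\le r(U_l+kV_l)\le r(1+k)U_0<r.$$

After a closure, guessing $A$ is strictly optimal because $t_d<r$. Once the state is proved, stopping is strictly optimal. By backward induction, $f^1$ is the unique best strategy among those that do not use source 2. The mirror statement holds for $f^2$. Both have losses $(U_0,U_0)$, so they are exactly the optimal strategies at $r$.

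*Step 4: separating the DMs.* Perturb source 1 only. Changing $c_1$ moves $(L_A(f^1),L_B(f^1))$ in the direction $(1,1)$. Changing $w$ moves it in the direction $(-U_d,\ t_d-V_d)$, whose entries have opposite signs by (5). These directions are linearly independent.

For any $\bar r\in(r^i,r^j)$ and small $\delta>0$, we can thus shift the losses of $f^1$ by $\delta(1,-\bar r)$. There are finitely many strategies, so for small $\delta$ no third strategy becomes optimal at $r^i$ or $r^j$. At odds $r$, the loss of $f^1$ now exceeds that of $f^2$ by $\delta(r-\bar r)$. Hence $i$ uniquely chooses $f^1$ and $j$ uniquely chooses $f^2$.

In state $A$, the pessimist is always right. In state $B$, the optimist is always right. In each state the other DM errs with probability above $x$, for small $\delta$. Every such error is a swap, and the guesses agree otherwise. ∎

### A.5 Proofs of Proposition 5 and of sharpness in Proposition 2

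Fix $N\ge2$, and set

$$\gamma=1-2^{-1/N},\qquad t_l=2^{1-l/N}-1,\qquad\lambda=N\gamma.$$

Then $t_{l-1}-t_l=\gamma(1+t_{l-1})$. If each component costs $\gamma$, reading this ladder until the state is proved costs $\lambda$ in state $A$. In state $B$ it costs $\gamma\sum_lt_{l-1}=1-\lambda$. As $N\to\infty$, we have $\gamma\to0$ and $\lambda\to\ln2$.

Call a component a *headline* if $\sum_o\min\{P_A(o),P_B(o)\}=1-2\gamma$, where $o$ ranges over its realizations. The next lemma shows that free switching creates no gain from combining sources.

**Lemma 3.** *Suppose that the components are conditionally independent and each costs $\gamma$. Suppose that they consist of headlines, at most one copy of this ladder, and at most one mirror ladder, with each ladder read in order. Then every strategy satisfies $L_A+L_B\ge1$. A strategy that attains equality, called* tight*, has the following properties at the histories it reaches:*

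- *(a) it reads no headline after reading a ladder component;*
- *(b) it stops if no ladder component has been read and $P_A(h)\ne P_B(h)$;*
- *(c) it stops once the state is proved.*

*Proof.* Set $\Phi(h)=0$ if a ladder has shown a realization that is impossible in one state. Otherwise, let $l$ and $l'$ be the numbers of components read from the ladder and from its mirror. Let $u$ and $v$ be the probabilities, in states $A$ and $B$, of the headline realizations seen so far. Then $P_A(h)=ut_{l'}$ and $P_B(h)=vt_l$. Set

$$\Phi(h)=\min\{u,v\}\,t_l\,t_{l'}.$$

Initially $\Phi=1$, and always $\Phi(h)\le\min\{P_A(h),P_B(h)\}$. Stopping at $h$ therefore contributes at least $\Phi(h)$ to $L_A+L_B$.

Reading at $h$ contributes $\gamma[P_A(h)+P_B(h)]$. I claim that this is at least the *drop*, defined as $\Phi(h)$ minus the sum of $\Phi$ over the successors of $h$. If $\Phi(h)=0$, the claim holds strictly. Otherwise there are two cases.

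For a ladder component, the drop is

$$\min\{u,v\}\,t_{l'}\,\gamma(1+t_l)\le\gamma\min\{u,v\}(t_{l'}+t_l)\le\gamma[P_A(h)+P_B(h)].$$

The inequality is strict if $l=l'=0$ and $u\ne v$. The mirror ladder is symmetric.

For a headline, the successors' values sum to at least $(1-2\gamma)\Phi(h)$. The drop is thus at most $2\gamma\Phi(h)\le\gamma[P_A(h)+P_B(h)]$. This is strict unless $P_A(h)=P_B(h)=\Phi(h)$, which requires $l=l'=0$ and $u=v$.

Summing over the histories reached gives $L_A+L_B\ge1$. Equality requires that none of the strict cases occur, which yields (a)–(c). ∎

*Proof of Proposition 5.* Put $z=1-x-2\gamma$. Since $x<1-1/\ln4$, we can take $N$ so large that $z>0$ and

$$x<z(2\lambda-1). \tag{6}$$

Source 1 is the following headline, followed by the ladder.

| | $\alpha$ | neutral | $\beta$ |
|---|---|---|---|
| State $A$ | $x+2\gamma$ | $z$ | $0$ |
| State $B$ | $x$ | $z$ | $2\gamma$ |

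Source 2 is a conditionally independent mirror image of source 1, and switching is free.

Let $f^1$ read the headline of source 1, guess $A$ after $\alpha$, and guess $B$ after $\beta$. After a neutral headline, it reads the ladder until the state is proved and guesses correctly. Let $f^2$ be its mirror image. When every component costs $\gamma$,

$$L_A(f^1)=\gamma+z\lambda,\qquad L_B(f^1)=x+\gamma+z(1-\lambda).$$

These sum to one, so $f^1$ and $f^2$ are tight. Each has total error $e_A+e_B=x$.

Every other tight strategy has a larger total error. Stopping at once has total error $1$. Otherwise, by symmetry, suppose that the strategy starts with source 1. By (b), it stops after $\alpha$ and after $\beta$, which already produces total error at least $x$. To avoid exceeding $x$, it must guess as $f^1$ does at those histories and make no error after a neutral headline.

If it then read the second headline immediately, (b) would force it to stop after the realization with probabilities $zx$ and $z(x+2\gamma)$, and it would err. By (a), it cannot read that headline later. So it never uses source 2. Avoiding errors now requires reading the ladder until the state is proved, where it stops by (c). The strategy is therefore $f^1$.

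Now set the common cost to $c=(1-\eta)\gamma$. The new value of $L_A+L_B$ is $(1-\eta)$ times the old one, plus $\eta(e_A+e_B)$. There are finitely many strategies. For small $\eta>0$, the optimal strategies at prior $1/2$ are thus the tight ones with least total error, namely $f^1$ and $f^2$. By (6), we may also assume that

$$D:=L_A(f^1)-L_B(f^1)=(1-\eta)z(2\lambda-1)-x>0.$$

By finiteness again, no other strategy is optimal at priors close to $1/2$. At odds $r$, the loss of $f^1$ exceeds that of $f^2$ by $(r-1)D$. So the pessimist uniquely chooses $f^1$ and the optimist uniquely chooses $f^2$. In state $A$, the pessimist is always right and the optimist errs with probability $x$. State $B$ is symmetric. This proves the first two claims.

At prior $1/2$, the posteriors at which $f^1$ guesses $A$ are $1$ and $(x+2\gamma)/(2x+2\gamma)$, both above $1/2$. Those at which $f^2$ guesses $B$ are their mirror images. The last claim follows by continuity in the priors. ∎

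*Proof of sharpness in Proposition 2.* Take $N$ with $x+2\gamma<\lambda$. Source 1 is the ladder alone. Source 2 is a single binary headline with $P_A(\alpha)=1-x$ and $P_B(\alpha)=1-x-2\gamma$.

Let $f^1$ read the ladder until the state is proved and guess correctly. Let $f^2$ read the headline and guess $A$ exactly when it shows $\alpha$. With all costs equal to $\gamma$, their losses are $(\lambda,1-\lambda)$ and $(x+\gamma,1-x-\gamma)$, so both are tight. By (a) and (b), $f^2$ is the only tight strategy that reads the headline.

Multiply the ladder costs by $1-\eta$, and reduce the cost of the headline by $\eta/2$. For $f^2$, the sum $L_A+L_B$ falls by $\eta$. For a tight strategy that ignores the headline, it falls by $\eta(1-e_A-e_B)$, which equals $\eta$ only for $f^1$.

For small $\eta$, these two strategies are therefore the only optimal ones at prior $1/2$, and $L_A(f^1)>L_A(f^2)$. As in the previous proof, a pessimist just below $1/2$ chooses $f^1$ and an optimist just above it chooses $f^2$. Hence $R_A=x$, and $C_A^i\ge R_A$ by Proposition 1(ii). ∎

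### A.6 Proof of Corollary 1

If $p^i=1-p^j$, then $r^i=1/r^j$. Proposition 3 with $m=1$ and Proposition 4 both apply with $k=r^j$. Since $\min\{R_A,R_B\}\le R(\mu)$, this proves (i). Part (ii) follows from Proposition 3 with $k=1$ and from Proposition 5.

For (iii), a strategy optimal at prior $p$ satisfies

$$\min\{p,1-p\}(e_A+e_B)\le pe_A+(1-p)e_B\le\min\{p,1-p\}.$$

Thus $1-e_A\ge e_B$, and its probability of guessing $A$ is nondecreasing in the base rate. For any $\mu\in[p^i,p^j]$, it follows that

$$\Pr\nolimits_{p^i}(s_i=A)-\Pr\nolimits_{p^j}(s_j=A)\le R(\mu)\le1-1/\ln4.$$

In the environment of Proposition 5, the left-hand side tends to $x$ as both priors tend to $1/2$. ∎

## References

Arrow, K. J., Blackwell, D., & Girshick, M. A. (1949). Bayes and minimax solutions of sequential decision problems. *Econometrica, 17*.

Burdzy, K., & Pal, S. (2019). Contradictory predictions. arXiv:1912.00126.

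Burdzy, K., & Pitman, J. (2019). Bounds on the probability of radically different opinions. arXiv:1903.07773.

Calvert, R. L. (1985). The value of biased information: A rational choice model of political advice. *Journal of Politics, 47*.

Che, Y.-K., & Mierendorff, K. (2019). Optimal dynamic allocation of attention. *American Economic Review, 109*.

Ely, J. C., & Szydlowski, M. (2020). Moving the goalposts. *Journal of Political Economy, 128*.

Karlin, A. R., Manasse, M. S., McGeoch, L. A., & Owicki, S. (1994). Competitive randomized algorithms for nonuniform problems. *Algorithmica, 11*.

Koh, A., & Sanguanmoo, S. (2022). Attention capture. Working paper.

Saeedi, M., Shen, Y., & Shourideh, A. (2024). Getting the agent to wait. arXiv:2407.19127.

Suen, W. (2004). The self-perpetuation of biased beliefs. *Economic Journal, 114*.

Vaccari, F. (2024). Belief patterns with information processing. arXiv:2411.17597, version of November 2024.
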